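\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Sig}{\Sigma_3^{\mathsf p}}
\newcommand{\Gap}{\operatorname{Gap}}

\title[Aircraft routing with a relaxed maintenance limit]{Aircraft routing with a relaxed maintenance limit: a threshold for periodicity and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

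\begin{abstract}
In the aircraft routing problem, flights are assigned to airplanes so that each airplane spends a night at a maintenance base at least once every $\gamma$ days. We ask how far this limit must be relaxed, from $\gamma\geq2$ to some $\gamma'\geq\gamma$, before feasible instances become easy to solve. For schedules given by flight legs, when every night at a base allows maintenance, the threshold is exactly $\gamma'=2\gamma-2$.

We first study schedules that are repeated daily. If $\gamma'\geq2\gamma-2$, a relaxed solution with short periods can be found in polynomial time. If $\gamma'\leq2\gamma-3$, it is $\Sig$-hard to tell instances that are feasible with limit $\gamma$ from instances that are infeasible with limit $\gamma'$, and some airplane may need a period exponential in a power of the instance size. If $\gamma'\leq3(\gamma-1)/2$, the problem is $\PSPACE$-complete. For schedules given by lines of flying, we locate the threshold up to an additive constant.

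We then show that the same value $2\gamma-2$ separates the polynomial cases from the $\NP$-hard ones over a finite horizon. In all these versions, the smallest feasible limit can be approximated within a factor of two, and within no smaller constant unless $\Ptime=\NP$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aircraft routing}

An airline has to assign its flights to its airplanes in such a way that each airplane is maintained at least once every $\gamma$ days. Maintenance is done at night, and only at some airports, called bases. Finding such an assignment is the aircraft routing problem. It comes in a periodic version, where the same schedule is flown every day, and in a finite-horizon version.

Little is known about its complexity. When flight legs have been grouped beforehand into lines of flying, Gopalan and Talluri~\cite{GT} and Talluri~\cite{Talluri} showed how to find, for $\gamma\leq4$, a solution that makes the same connections every day whenever there is one. Meunier, Parmentier, and Tellache~\cite{MPT} proved that for these values of $\gamma$ every feasible instance has such a solution. They also proved that the finite-horizon version is $\NP$-complete for $\gamma\geq4$. Among the questions they leave open are the existence of periodic solutions with a polynomial description for all $\gamma$, and the complexity of the finite-horizon version for $\gamma\leq3$.

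All these results treat $\gamma$ as rigid. Hardness for a rigid limit is only a weak argument against efficient algorithms, since a small margin might make the difficulty disappear. This happens for a related problem with recurring deadlines: pinwheel scheduling is $\PSPACE$-complete~\cite{pinwheel}, yet it has an approximation scheme when deadlines may be stretched~\cite{KM}. We therefore ask the following question. \emph{Given a schedule that is feasible with limit $\gamma$, which limit $\gamma'$ can be guaranteed by an efficient algorithm, or by a solution with short periods?}

For flight legs, we show that the answer is $2\gamma-2$ in both cases (assuming $\Ptime\neq\NP$ for the algorithm). Reaching this value only takes maximum flow computations. Our main contribution is that it cannot be improved by a single day, for any $\gamma\geq3$. As far as we know, no hardness result or lower bound on periods was available for a relaxed limit.

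\subsection{Periodicity}\label{subsec:periodic}

We begin with a mathematical definition of the \emph{periodic problem}. An instance consists of an Eulerian directed graph $D=(V,A)$, possibly with parallel arcs, of a set $N\subseteq A$ of \emph{night arcs} such that $D-N$ is acyclic, and of a set $M\subseteq N$. The other arcs are \emph{day arcs}. There are $m\coloneqq|N|$ airplanes, and every night there is one of them on each night arc. Nights are numbered $0,1,2,\ldots$, and day $t$ lies between nights $t-1$ and $t$.

A \emph{routing} chooses, for each day and each vertex $v$, a bijection from the arcs entering $v$ to the arcs leaving $v$. The pairs of arcs so formed are the \emph{connections} of that day. Each airplane follows them from its night arc until it reaches a night arc again. Since $D-N$ is acyclic, every day arc is then used by exactly one airplane. A routing is a \emph{$\gamma$-solution} if each airplane spends at least one of every $\gamma$ consecutive nights on an arc of $M$, and the instance is \emph{$\gamma$-feasible} if it has a $\gamma$-solution. A solution is \emph{periodic} if the walk of each airplane is periodic. Periods are counted in days.

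In practice, $D$ is the time-space network of a daily schedule. Its arcs are flight legs or stays on the ground, and $M$ is formed by the nights spent at a base. Periodic routing is often modeled at the level of flight legs; see, e.g.,~\cite{Clarke,PM}. Throughout the paper, every night at a base allows maintenance, as in the ``quiet night'' version of~\cite{MPT}.

For fixed integers $\gamma\leq\gamma'$, the problem $\Gap(\gamma,\gamma')$ asks to answer ``yes'' on the $\gamma$-feasible instances and ``no'' on the instances that are not $\gamma'$-feasible. Any answer is allowed on the others. The case $\gamma'=\gamma$ is the usual feasibility problem.

\begin{theorem}\label{thm:legs}
Fix integers $2\leq\gamma\leq\gamma'$, and consider the periodic problem.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\gamma'\geq2\gamma-2$, a polynomial-time algorithm either returns a $\gamma'$-solution whose connections repeat every $\gamma-1$ days, or correctly reports that the instance is not $\gamma$-feasible.
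\item If $\gamma'\leq2\gamma-3$, then $\Gap(\gamma,\gamma')$ is $\Sig$-hard. Moreover, for some $c=c(\gamma)>0$, there are arbitrarily large $\gamma$-feasible instances for which every periodic $\gamma'$-solution has an airplane with period at least $2^{|A|^c}$.
\item If $\gamma'\leq3(\gamma-1)/2$, then $\Gap(\gamma,\gamma')$ is $\PSPACE$-complete.
\end{enumerate}
\end{theorem}

In case (i), each airplane has period at most $(\gamma-1)m$. For example, a schedule that can be flown with a four-day limit always has a simple routing with a six-day limit, while a five-day limit may require exponential periods. The class $\Sig$, at the third level of the polynomial hierarchy, contains $\NP$ and $\coNP$. Thus, in case (ii), the $\gamma$-feasible instances cannot all have $\gamma'$-solutions with a description of polynomial size that can be checked in polynomial time, unless $\NP=\coNP$. Our hard instances have a single base, at most two daily departures from any other airport, and at most seven legs per airplane and per day.

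The periodic problem of~\cite{GT,Talluri,MPT} is the special case where $N=A$ and where $M$ is formed by the arcs whose head is in a set $B\subseteq V$ of bases. Each arc is then a \emph{line of flying} (LOF), that is, the work of one airplane for one day. (In~\cite{MPT} there is no constraint before the first visit to $B$. This does not affect feasibility, since finitely many initial days can be discarded.)

\begin{theorem}\label{thm:lof}
Fix integers $4\leq\gamma\leq\gamma'$, and consider the periodic problem with LOFs.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\gamma'\geq2\gamma-4$, a polynomial-time algorithm either returns a $\gamma'$-solution whose connections repeat every $\gamma-3$ days, or correctly reports that the instance is not $\gamma$-feasible.
\item If $\gamma'\leq2\gamma-19$, both conclusions of Theorem~\textup{\ref{thm:legs}(ii)} hold.
\item If $\gamma'\leq3\gamma/2-10$, then $\Gap(\gamma,\gamma')$ is $\PSPACE$-complete.
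\end{enumerate}
\end{theorem}

For $\gamma=4$, item (i) gives the same connections every day with no relaxation at all. This is the main case of~\cite[Theorem~1.1]{MPT}, which thus extends to every $\gamma\geq4$. Item (ii), which applies when $\gamma\geq19$, shows that this extension is optimal up to an additive constant. We do not determine the exact threshold for LOFs. We also do not know whether $\PSPACE$-hardness holds in the whole range of Theorem~\ref{thm:legs}(ii).

\subsection{Finite-horizon}

In the \emph{finite-horizon problem}, there are $H$ days, each with its own flights. An instance is an acyclic directed graph with disjoint sets of night arcs $N_0,\ldots,N_H$, and a set $M$ of night arcs. Every path from a source to a sink starts in $N_0$, meets each $N_t$ exactly once and in order, and ends in $N_H$. Sources and sinks have degree one, and the other vertices have equal in- and outdegrees. Routings, $\gamma$-solutions, and $\Gap(\gamma,\gamma')$ are defined as before. This is the constrained path partition problem of~\cite{MPT}, to which the quiet night version of their finite-horizon problem reduces~\cite[Lemma~3.3]{MPT}.

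\begin{theorem}\label{thm:finite}
Fix integers $2\leq\gamma\leq\gamma'$, and consider the finite-horizon problem. If $\gamma'\geq2\gamma-2$, a polynomial-time algorithm either returns a $\gamma'$-solution or correctly reports that the instance is not $\gamma$-feasible. If $\gamma'\leq2\gamma-3$, then $\Gap(\gamma,\gamma')$ is $\NP$-hard, even when all days have the same flights.
\end{theorem}

With $\gamma'=\gamma$, this completes the classification of the quiet night version: it is polynomial for $\gamma=2$ and $\NP$-complete for every $\gamma\geq3$. The three theorems also determine how well the limit can be approximated.

\begin{corollary}\label{cor:approx}
In the periodic problem, with or without LOFs, and in the finite-horizon problem, the smallest $\gamma$ for which an instance is $\gamma$-feasible can be approximated within a factor of $2$ in polynomial time. No smaller constant factor is possible unless $\Ptime=\NP$.
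\end{corollary}

\section{Periodicity above the threshold}\label{sec:easy}

Call a set of $\gamma$ consecutive nights a \emph{window}. A routing \emph{serves} a window if every airplane spends one of its nights on $M$. A $\gamma$-solution serves all windows. The positive results come from the fact that a single window is easy to serve.

\begin{lemma}\label{lem:flow}
In both versions of the problem, we can find connections for the $\gamma-1$ days inside a given window that serve this window, or decide that there are none, in time polynomial in $\gamma$ and in the size of the instance.
\end{lemma}

\begin{proof}
Consider the acyclic graph formed by the nights and the days of the window; in the periodic case, it is obtained by unrolling $D$. If the window can be served, this graph contains arc-disjoint paths, one starting with each arc of the first night, and each ending with an arc of $M$. Finding such paths is a maximum flow problem with unit capacities. Conversely, such paths define a partial bijection at each vertex. These extend to bijections because in- and outdegrees are equal, and then every airplane begins by following one of the paths.
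\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:legs}(i)]
Apply Lemma~\ref{lem:flow} to the nights $0,\ldots,\gamma-1$. If they cannot be served, the instance is not $\gamma$-feasible. Otherwise, repeat the connections of days $1,\ldots,\gamma-1$ forever. Every window starting at a multiple of $\gamma-1$ is served, and any $2\gamma-2$ consecutive nights contain such a window.
\end{proof}

With LOFs, successive windows can be made to overlap more.

\begin{proof}[Proof of Theorem~\ref{thm:lof}(i)]
As above, we may assume that we have connections serving the nights $0,\ldots,\gamma-1$. Those of day $t$ form a permutation $\sigma_t$ of $A$. Call an arc \emph{inner} if it has no endpoint in $B$, and consider
\begin{itemize}
\item the connections $(a,\sigma_2(a))$ such that the tail of $a$ is in $B$ and $\sigma_2(a)$ is inner,
\item the connections $(a,\sigma_{\gamma-1}(a))$ such that $a$ is inner and the head of $\sigma_{\gamma-1}(a)$ is in $B$.
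\end{itemize}
No two of them have the same first arc or the same second arc. They can therefore be extended to a bijection at each vertex. Let $\sigma^*$ be the resulting permutation.

We claim that the window is still served when both $\sigma_2$ and $\sigma_{\gamma-1}$ are replaced by $\sigma^*$, whatever the connections of day $1$. Let $a_t$ be the arc of some airplane at night $t$, and $v_t$ its head. Suppose that $v_1,\ldots,v_{\gamma-2}$ are outside $B$, so that $a_2,\ldots,a_{\gamma-2}$ are inner. These arcs are linked by unchanged connections, so some airplane of the original routing uses them on the same nights. That airplane is in $B$ at night $0$ or at night $\gamma-1$. The corresponding connection belongs to $\sigma^*$, and hence $v_0\in B$ or $v_{\gamma-1}\in B$. This proves the claim.

Now use $\sigma^*$ on the days $t\equiv2\pmod{\gamma-3}$, and $\sigma_3,\ldots,\sigma_{\gamma-2}$ cyclically on the other days. Every window starting at a multiple of $\gamma-3$ is served, and any $2\gamma-4$ consecutive nights contain such a window.
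\end{proof}

\section{Complexity of the periodic version}\label{sec:hard}

The \emph{age} of an airplane is the number of night arcs it has traversed since its last arc of $M$, or since the start if there is none. A routing is a $(k+1)$-solution if and only if no age ever exceeds $k$.

Near the threshold, a reduction cannot rely on one wrong connection being fatal. In our construction, a false clause only keeps a certain airplane away from the base for one more night, and the relaxed limit is exceeded when this happens many days in a row. Consequently, we can only forbid that many different clauses are false together. We first isolate the satisfiability problem that can be simulated in this way, and then show that it is still hard.

\subsection{An intermediate satisfiability problem}

A \emph{system} has Boolean variables $x_1,\ldots,x_n$, integers $p_1,\ldots,p_n\geq0$ written in unary, and a list of tests, defined below. A \emph{trajectory} gives a value $x_i(t)$ to each variable at each time $t\in\mathbb Z$, in such a way that $x_i(t+p_i)=x_i(t)$. We call $p_i$ the \emph{period} of $x_i$. A variable of period $0$ is unconstrained.

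A \emph{clause} is a disjunction of at most three literals of the form $x_i(t+d)$ or $\neg x_i(t+d)$, with $d\in\{0,1,2\}$ and with distinct indices $i$. It is true or false at each time $t$. A \emph{test of length $L$} is a sequence of clauses $C_1,\ldots,C_L$ such that all indices $i$ occurring in $C_j$ are smaller than all those occurring in $C_{j+1}$. A test \emph{passes} at time $t$ if at least one of its clauses is true at time $t$. A system is \emph{strongly satisfiable} if some trajectory makes all clauses of all tests true at all times. This contrast between a strong and a weak requirement is in the spirit of the promise problems of Austrin, Guruswami, and H\aa stad~\cite{AGH}.

\begin{proposition}\label{prop:sim}
Fix positive integers $k,K,h,L$ such that
\begin{equation}\label{eq:param}
k\leq K,\qquad K<2k-h,\qquad K<k+h+L-1.
\end{equation}
Given a system whose tests have length $L$, we can build in polynomial time an instance of the periodic problem and a polynomially bounded integer $\Delta$ with the following properties.
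\begin{enumerate}[label=\textup{(\alph*)}]
\item If the system is strongly satisfiable, then the instance is $(k+1)$-feasible.
\item Every $(K+1)$-solution over $H\leq\infty$ days determines values $x_i(t)$ such that, for all days $t$ with at most $\Delta$ exceptions, every test passes at time $t$ and $x_i(t+p_i)=x_i(t)$ for all $i$. The value $x_i(t)$ depends only on the age of the airplane that enters a fixed arc $a_i$ on day $t$.
\end{enumerate}
\end{proposition}

For $k\geq2$, we will use two choices of parameters, both of which satisfy~\eqref{eq:param}:
\begin{align}
K&=2k-2, & h&=1, & L&=k-1;\label{eq:two}\\
K&=\lfloor3k/2\rfloor-1, & h&=\lfloor k/2\rfloor, & L&=1.\label{eq:threehalves}
\end{align}

\subsection{The reduction: proof of Proposition~\ref{prop:sim}}\label{subsec:reduction}

As in the reduction of Even, Itai, and Shamir~\cite{EIS} for two-commodity flows, a variable is represented by two paths, and a clause makes use of the path that is left free. Here, the path of a false literal is occupied by an airplane that is due for maintenance. Note that~\eqref{eq:param} implies $h<k$.

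The base is formed by two vertices $b^-$ and $b^+$, and $M$ consists of parallel arcs from $b^-$ to $b^+$. An \emph{entry of age $\alpha$} at a vertex $v$ is a path from $b^+$ to $v$ made of one day arc followed by $\alpha$ night arcs. An \emph{exit of length $\beta$} at $v$ is a path from $v$ to $b^-$ made of $\beta$ night arcs followed by one day arc. The internal vertices of these paths are used nowhere else. An entry thus supplies one airplane of age $\alpha$ per day, and an exit adds $\beta$ to the age of the airplane that takes it.

Number the tests from $1$ to $\tau$ and set $\Lambda\coloneqq(\tau+1)(L+2)$. Each variable $x_i$ has an \emph{opening vertex} and a \emph{closing vertex}, joined by two paths called \emph{lanes}. The lane of $x_i$ has $\Lambda$ \emph{stages} and the lane of $\neg x_i$ has $\Lambda+p_i$ stages, numbered from $1$. A stage consists of two \emph{filters} followed by a \emph{relay}, joined by day arcs. All other arcs of a lane are night arcs. They lead to the first stage, from each stage to the next, and from the last stage to the closing vertex.

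Consider the $j$th clause of test number $g$, and a literal of this clause with shift $d$. In stage $g(L+2)+j-d$ of the lane of this literal, subdivide the arc between the two filters by a vertex called a \emph{switch}; see Figure~\ref{fig:stage}. Different tests use disjoint ranges of stages, so a stage has at most one switch. Join the switches of each test by a path, its \emph{track}, in increasing order of the indices of the variables. A track uses day arcs within a clause, and a night arc from one clause to the next. Finally, attach entries and exits as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
vertex & ages of its entries & lengths of its exits\\
\hline
opening vertex & $0$ and $k-1$ & none\\
filter & $0$ & $k-h$\\
relay & $k-1$ & $0$\\
closing vertex & none & $0$ and $k-h$\\
start of a track & $h$ & none\\
end of a track & none & $k$\\
\hline
\end{tabular}
\end{center}

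\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[>=stealth,font=\small,v/.style={draw,rounded corners,inner sep=4pt}]
\node[v] (f1) at (0,0) {filter};
\node[v] (s) at (2.8,0) {switch};
\node[v] (f2) at (5.6,0) {filter};
\node[v] (r) at (8.4,0) {relay};
\draw[->,very thick,dashed] (-2,0) -- (f1);
\draw[->,very thick] (f1) -- (s);
\draw[->,very thick] (s) -- (f2);
\draw[->,very thick] (f2) -- (r);
\draw[->,very thick,dashed] (r) -- (10.4,0);
\draw[->] (0,1.2) node[above] {age $0$} -- (f1);
\draw[->] (5.6,1.2) node[above] {age $0$} -- (f2);
\draw[->] (8.4,1.2) node[above] {age $k-1$} -- (r);
\draw[->] (f1) -- (0,-1.2) node[below] {length $k-h$};
\draw[->] (f2) -- (5.6,-1.2) node[below] {length $k-h$};
\draw[->] (r) -- (8.4,-1.2) node[below] {length $0$};
\draw[->,thick] (2.8,1.2) node[above] {track} -- (s);
\draw[->,thick] (s) -- (2.8,-1.2) node[below] {track};
\end{tikzpicture}
\end{center}
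\caption{A stage with a switch. The lane is horizontal and its night arcs are dashed. The thin arrows are entries and exits.}
\label{fig:stage}
\end{figure}

Every vertex on a lane now has in- and outdegree two. Hence there are as many entries as exits, and taking this number for $|M|$ makes $D$ Eulerian. Define a \emph{level} $\lambda$ as follows. It is $0$ for $b^+$; it is $2$, $3$, or $4$ for the first, second, or third switch of a clause; it is $5$ for second filters, $6$ for relays, $7$ for $b^-$, and $1$ for all other vertices. The level increases along day arcs, so $D-N$ is acyclic.

This instance is an actual flight schedule. The vertices $b^+$ and $b^-$ together form the base, and every other vertex is an airport. Each arc $(u,v)$ outside $M$ is a leg that departs $\lambda(u)$ hours after the start of the day's operations. It lands just before hour $\lambda(v)$ if it is a day arc, and just before hour $7$ if it is a night arc.

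\begin{proof}[Proof of Proposition~\ref{prop:sim}(a)]
Take a trajectory that makes all clauses true. On day $t$, call stage $s$ of a lane \emph{true} or \emph{false} according to the value of the literal of this lane at time $t-s$. Make the following connections.
\begin{itemize}
\item At the opening vertex of $x_i$, the entry of age $k-1$ is connected to the lane whose literal is false at time $t$, and the entry of age $0$ to the other lane.
\item In a false stage, the airplane on the lane stays on it up to the relay, where it takes the exit and is replaced by the entering airplane. At the filters, entries are connected to exits.
\item In a true stage, at each filter the airplane on the lane takes the exit and is replaced by the entering airplane. At the switch, if there is one, the airplanes of the lane and of the track are exchanged. At the relay, the entry is connected to the exit.
\item At a closing vertex, exactly one airplane comes from a false stage, since $x_i$ has period $p_i$. It takes the exit of length $0$.
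\end{itemize}
We claim that, every morning, the airplanes on the lanes have age at most $k$, those coming from a true literal have age at most $1$, and those on the tracks have age at most $1$. This holds on the first day. Suppose that it holds on day $t$.

A false stage sends on an airplane of age at most $k-1$, and a true stage an airplane of age $0$. The same goes for the two lanes at an opening vertex. The $j$th clause of test $g$ is true at time $t-g(L+2)-j$, so one of its switches lies in a true stage on day $t$. Every such switch puts an airplane of age $0$ on the track. Hence the airplane that leaves the last switch of the clause along the track, or by the exit of length $k$, has age $0$. This proves the claim for day $t+1$.

It also shows that exits of length $0$, $k-h$, and $k$ are only taken by airplanes of age at most $k$, $h$, and $0$, respectively. Thus no age exceeds $k$.
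\end{proof}

For the converse, the difficulty is that a track can carry an airplane due for maintenance from one lane to another, and thereby change the values of variables. The order imposed on the variables of a test makes this rare.

\begin{proof}[Proof of Proposition~\ref{prop:sim}(b)]
Consider a $(K+1)$-solution. An airplane on an arc of a lane or of a track is \emph{old} if its age is at least $k$ when it reaches the head of this arc. Let $a_i$ be the first arc of the lane of $\neg x_i$. Declare $x_i(t)$ true if the airplane entering $a_i$ on day $t$ is old on that arc.

Consider a day $t$ that is not among the first $k$ or the last $k$ days. On such a day, entries supply their nominal ages. Moreover, since $K<2k-h$, an old airplane cannot take an exit of length $k-h$ or $k$. For a vertex $v$ on a lane, let $o_t^-(v)$ and $o_t^+(v)$ be the numbers of old airplanes that reach $v$ and that leave $v$ on day $t$ along lanes and tracks. Set
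\[
e_t(v)\coloneqq o_t^+(v)-o_t^-(v)+
\begin{cases}
-1&\text{if $v$ is an opening vertex,}\\
1&\text{if $v$ is a closing vertex,}\\
0&\text{otherwise.}
\end{cases}
\]
We have $e_t(v)\geq0$ in every case. At a filter or a switch, old airplanes cannot exit, and they remain old. If an old airplane reaches a relay, both airplanes there have age at least $k-1$, so the one that takes the night arc of the lane is old on it. At an opening vertex, the airplane of age $k-1$ takes a night arc of a lane. At a closing vertex, only one exit is available to an old airplane.

Let $U_i$ be the set of vertices on the lanes of the variables $x_i,\ldots,x_n$. No arc of a lane or track leaves $U_i$. Sum $e_t(v)$ over $v\in U_i$ and over a finite interval $I$ of days as above. The constants $\pm1$ cancel. An old airplane on an arc with both endpoints in $U_i$ contributes $+1$ at the tail and $-1$ at the head, unless it spends on this arc the night just before or just after $I$. An old airplane arriving along a track from outside $U_i$ contributes $-1$. If $f_i$ is the number of such arrivals during $I$, we get
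\begin{equation}\label{eq:count}
f_i+\sum_{t\in I}\sum_{v\in U_i}e_t(v)\leq m.
\end{equation}

Call a day $t$ \emph{regular} if it is not among the first $k$ or the last $k$ days, if all $e_t(v)$ are zero, and if no old airplane reaches the head of a track arc on that day. Every track arc enters some $U_i$. By~\eqref{eq:count}, at most $nm+2k$ days are not regular. Set
\[
W\coloneqq\Lambda+1+\max_ip_i\qquad\text{and}\qquad\Delta\coloneqq(W+1)(nm+2k+1).
\]
For all days $t$ with at most $\Delta$ exceptions, the days $t,\ldots,t+W$ exist and are regular. Fix such a day $t$.

During these days, each opening vertex sends an old airplane on exactly one lane. Each stage sends an old airplane along its lane if and only if it receives one, and the same holds at each vertex of the stage. Hence, for $t\leq t'$ and $t'+s<t+W$, the airplanes on stage $s$ of a lane on day $t'+s$ are old exactly when the literal of this lane is false at time $t'$.

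On day $t+\Lambda+p_i+1$, the closing vertex of $x_i$ receives exactly one old airplane. So exactly one of $x_i(t+p_i)$ and $\neg x_i(t)$ is false, which means that $x_i(t+p_i)=x_i(t)$.

Suppose finally that all clauses of test $g$ are false at time $t$. Follow the airplane that enters its track with age $h$ on day $t+g(L+2)+1$. On day $t+g(L+2)+j$, every switch of the $j$th clause receives an old airplane along its lane. This old airplane can take neither a track arc nor the exit of length $k$, so it stays on the lane. The airplane we follow is thus forced along the whole track, which has $L-1$ night arcs, and then along the exit of length $k$. It reaches the age $h+L-1+k>K$, a contradiction.
\end{proof}

\subsection{Hardness}\label{subsec:hardness}

In this subsection and the next, $k\coloneqq\gamma-1$. The assumptions of Theorem~\ref{thm:legs}(ii) and (iii) imply $k\geq2$. They also imply $\gamma'\leq K+1$ for the parameters~\eqref{eq:two} and~\eqref{eq:threehalves}, respectively.

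We start with tests of length one, which are ordinary clauses. An instance of \emph{periodic $3$-SAT} is a $3$-CNF formula $\varphi(X,Y)$ on two copies of a set of variables. The question is whether there are assignments $X_0,X_1,\ldots$ such that $\varphi(X_t,X_{t+1})$ holds for all $t$. This problem is $\PSPACE$-complete by a theorem of Orlin~\cite{Orlin}; see also~\cite[Lemma~2.8]{pinwheel}. It is the starting point of the reductions of~\cite{HO,pinwheel} as well.

\begin{proof}[Proof of Theorem~\ref{thm:legs}(iii)]
Given $\varphi$, take variables $x_i$ and $y_i$ of period $0$. The tests are the clauses of $\varphi(x(t),y(t))$ and the two clauses expressing each equivalence $y_i(t)\Leftrightarrow x_i(t+1)$. Apply Proposition~\ref{prop:sim} with the parameters~\eqref{eq:threehalves}. If $\varphi$ has a satisfying sequence, some assignment occurs twice in it, so it also has a periodic one, indexed by $\mathbb Z$. The instance is then $\gamma$-feasible. Conversely, a $\gamma'$-solution gives values that satisfy all clauses from some time on.

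Deciding $\gamma$-feasibility, and hence $\Gap(\gamma,\gamma')$, is in $\PSPACE$ by Savitch's theorem. Indeed, it suffices to guess connections for $\gamma^m$ days while storing only the current ages, since a vector of ages must then repeat.
\end{proof}

With longer tests, a few clauses may be false at any time without being detected. We use many independent copies of a formula, and force them to fail at the same time. This relies on the encoding of assignments by residues modulo primes, an idea going back to Stockmeyer and Meyer~\cite{SM}.

Let $\psi(w,y,z)$ be a $3$-CNF formula on three blocks of variables, in which no clause repeats a variable. For $R\geq L$, the system $\mathcal S(\psi,R)$ has $R$ \emph{layers}, whose variables are numbered layer after layer. Each layer has its own copies of the variables $w_j$, $y_j$, $z_j$, and additional variables $y'_j$, $y''_j$. The $w_j$ have period $1$. The $z_j$, $y'_j$, and $y''_j$ have period $0$. The periods of the $y_j$ are the first prime numbers, chosen to be pairwise distinct over all $j$ and all layers. The clauses of a layer are those of $\psi(w(t),y(t),z(t))$ and, for each $j$, six clauses expressing that
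\[
y'_j(t)=y_j(t+1),\qquad y''_j(t)=y_j(t+2),\qquad y_j(t),\,y'_j(t),\,y''_j(t)\text{ are not all equal.}
\]
For each of the $\kappa$ clauses of a layer, and for each set of $L$ layers, the copies of this clause in these layers form a test. Since $L$ is fixed, the size of the system is polynomial in $R$ and in the size of $\psi$.

Set $F\coloneqq\kappa(L-1)$, a number that does not depend on $R$. Given values of the variables, a layer is \emph{faulty} at time $t$ if one of its clauses is false at time $t$.

\begin{lemma}\label{lem:layers}
If $\exists w\,\forall y\,\exists z\ \psi$ is true, then $\mathcal S(\psi,R)$ is strongly satisfiable. For any $\psi$ and any values of the variables, if all tests pass at time $t$, then at most $F$ layers are faulty at time $t$.
\end{lemma}

\begin{proof}
For the first statement, use a suitable $w$ in each layer. If $y_j$ has period $p$, let $y_j(t)$ be the parity of the remainder of $t$ modulo $p$. No three consecutive values are then equal. Choose $z(t)$ separately for each time and each layer. For the second statement, each of the $\kappa$ clauses is false in at most $L-1$ layers.
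\end{proof}

Apply Proposition~\ref{prop:sim} to $\mathcal S(\psi,R)$ with the parameters~\eqref{eq:two}, and consider a $\gamma'$-solution of the resulting instance. There is a time $t_0$ from which all tests pass and all variables respect their periods. Call a layer \emph{degenerate} if one of its variables $y_j$ is constant from $t_0$ on. A degenerate layer is faulty at every time $t\geq t_0$. In any other layer, from $t_0$ on, each $y_j$ is true on some residue class modulo its prime and false on another.

\begin{proof}[Proof of the hardness in Theorem~\ref{thm:legs}(ii)]
Deciding whether $\exists w\,\forall y\,\exists z\ \psi$ is true is $\Sig$-complete~\cite{Stockmeyer,Wrathall}. Take $R\coloneqq F+1$. If the sentence is true, the instance is $\gamma$-feasible.

Suppose that the sentence is false and that there is a $\gamma'$-solution. In each layer, $w$ is constant from $t_0$ on, so there is an assignment of $y$ for which no $z$ satisfies $\psi$ in that layer. By the Chinese remainder theorem, there is a time $t\geq t_0$ at which $y$ takes this assignment in every non-degenerate layer. All $F+1$ layers are faulty at this time, which contradicts Lemma~\ref{lem:layers}.
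\end{proof}

\subsection{Long periods}

Distinct primes are a standard way to force long periods; see~\cite{HO} for a problem with a single vehicle. With a fleet, the period of a whole solution can be large while each airplane has a short one. We show that some individual airplane needs a long period.

Call a routing \emph{$Q$-recurrent} if, for each arc $a$ and each large enough day $t$, there is a positive integer $q\leq Q$ such that the airplanes entering $a$ on days $t,t+q,t+2q,\ldots$ all have the same age. A periodic solution in which every airplane has period at most $Q$ is $Q$-recurrent. The next proposition therefore completes the proof of Theorem~\ref{thm:legs}(ii).

\begin{proposition}\label{prop:period}
Fix $\gamma\leq\gamma'\leq2\gamma-3$. For every $r\geq1$, there is a $\gamma$-feasible instance with no $2^{r/2}$-recurrent $\gamma'$-solution, whose number of arcs is at least $r$ and at most polynomial in $r$.
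\end{proposition}

\begin{proof}
Let $\psi$ express that $z_1=y_1$ and that $z_j=z_{j-1}\wedge y_j$ for $j=2,\ldots,r$. Take the instance built from $\mathcal S(\psi,3F+1)$. It is $\gamma$-feasible because $\forall y\,\exists z\ \psi$ is true. Suppose that it has a $2^{r/2}$-recurrent $\gamma'$-solution.

By the Chinese remainder theorem, there is an arbitrarily large time $t$ at which all $y_j$ are true in all non-degenerate layers. By Lemma~\ref{lem:layers}, some set $S$ of $2F+1$ layers contains no layer that is faulty at time $t$. These layers are non-degenerate, so $z_r(t)$ is true in each of them. By recurrence and the last sentence of Proposition~\ref{prop:sim}(b), each layer $\ell\in S$ has a positive integer $q_\ell\leq2^{r/2}$ such that its variable $z_r$ is true at times $t,t+q_\ell,t+2q_\ell,\ldots$

The product $q$ of the $q_\ell$ has at most $(2F+1)r/2<(F+1)r$ prime factors. Each layer has $r$ primes of its own. Hence at least $F+1$ layers of $S$ have a variable $y_j$ whose prime does not divide $q$. Choose one such variable in each of them. By the Chinese remainder theorem again, there is a time $t'\geq t$ with $t'\equiv t\pmod q$ at which all chosen variables are false. At time $t'$, these layers have $z_r$ true and some $y_j$ false, so they are faulty. This contradicts Lemma~\ref{lem:layers}.
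\end{proof}

\subsection{Lines of flying}

Since our instances have a bounded number of levels, we can turn each level into a full day.

\begin{proof}[Proof of Theorem~\ref{thm:lof}(ii) and (iii)]
The assumptions give $\gamma\geq19$, so we can write $\gamma=6k+7+j$ with $k\geq2$ and $0\leq j\leq5$. Take $K$ as in~\eqref{eq:two} for (ii), and as in~\eqref{eq:threehalves} for (iii). In both cases,
\begin{equation}\label{eq:lof}
\gamma'\leq6K+12+j.
\end{equation}
Indeed, $2\gamma-19\leq12k+j$ in the first case, and $3\gamma/2-10\leq9k+3+j$ in the second.

Let $D$ be an instance built in Section~\ref{subsec:reduction}, and change the level of $b^+$ to $-j$. Replace each day arc $(u,v)$ by a path of $\lambda(v)-\lambda(u)$ LOFs, and each arc $(u,v)$ of $N\setminus M$ by a path of $6+\lambda(v)-\lambda(u)$ LOFs. All these numbers are positive. Delete $M$, and merge $b^+$ and $b^-$ into a single base. Call $D'$ the resulting instance.

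A walk from $b^+$ to $b^-$ in $D-M$ with $\nu$ night arcs becomes a walk of $6\nu+7+j$ LOFs. This length is at most $\gamma$ if $\nu\leq k$. By~\eqref{eq:lof}, it is at most $\gamma'$ only if $\nu\leq K$.

For $\rho\in\{0,\ldots,5\}$, identify the connections of $D'$ at a vertex $v\neq b^\pm$ of $D$ on day $6t+\lambda(v)+\rho$ with the connections at $v$ on day $t$ in a routing of $D$ numbered $\rho$. By the choice of the lengths, an airplane keeps the same $\rho$ between two visits to the base. The connections at the base have no effect on ages. Thus, up to finitely many initial days, six $(k+1)$-solutions of $D$ give a $\gamma$-solution of $D'$, and a $\gamma'$-solution of $D'$ gives six $(K+1)$-solutions of $D$. Both hardness results follow from those of Theorem~\ref{thm:legs} for $\Gap(k+1,K+1)$.

Finally, an airplane of $D'$ with period $q$ is at the same place with the same age every $6q$ days. So if all periods in a $\gamma'$-solution of $D'$ are at most $Q$, the six solutions of $D$ are $Q$-recurrent. Proposition~\ref{prop:period} then gives the bound on the periods.
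\end{proof}

\section{Complexity of the finite-horizon version}

\subsection{Hardness}

The number $\Delta$ of exceptional days in Proposition~\ref{prop:sim} is polynomial and does not depend on the horizon. This is all we need.

\begin{proof}[Proof of Theorem~\ref{thm:finite}, case $\gamma'\leq2\gamma-3$]
Let $\psi(z)$ be an instance of $3$-SAT. Apply Proposition~\ref{prop:sim} to $\mathcal S(\psi,F+1)$, with $k\coloneqq\gamma-1$ and the parameters~\eqref{eq:two}. Unroll the resulting instance over $H\coloneqq\Delta+1$ days. If $\psi$ is satisfiable, this instance is $\gamma$-feasible. If it has a $\gamma'$-solution, then there is a time at which all tests pass. By Lemma~\ref{lem:layers}, some layer is not faulty at that time, and its variables satisfy $\psi$.
\end{proof}

As explained in Section~\ref{subsec:reduction}, these instances are flight schedules with quiet nights. The hardness thus also holds for the finite-horizon problem as stated in~\cite{MPT}.

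\subsection{The polynomial case}

\begin{proof}[Proof of Theorem~\ref{thm:finite}, case $\gamma'\geq2\gamma-2$]
Apply Lemma~\ref{lem:flow} to each window that starts at a multiple of $\gamma-1$ and lies within the horizon. If one of them cannot be served, the instance is not $\gamma$-feasible. Otherwise, since no day lies inside two of these windows, the connections found can be used together. Complete them arbitrarily. Any $2\gamma-2$ consecutive nights of the horizon contain one of these windows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Let $\gamma^*$ be the smallest feasible limit. We have $\gamma^*=1$ exactly when all night arcs are in $M$. Over a finite horizon, $\gamma^*\leq H+2$. In the periodic problem, no limit is feasible if $M$ is empty, and otherwise the connections of an Euler tour show that $\gamma^*\leq m$. The algorithms of Theorems~\ref{thm:legs}(i) and~\ref{thm:finite} run in time polynomial in $\gamma$ too. When $\gamma^*\geq2$, running them for $\gamma=2,3,\ldots$ until they return a solution gives a limit of at most $2\gamma^*-2$.

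Conversely, an approximation within a factor of $2-\varepsilon$ solves $\Gap(\gamma,2\gamma-19)$ for any fixed $\gamma\geq\max(19,19/\varepsilon)$. This problem is $\NP$-hard in all three versions.
\end{proof}

\end{document}
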